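\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\mat}[1]{\bm{\mathrm{#1}}}
\newcommand{\x}{\mat{x}}
\newcommand{\uu}{\mat{u}}
\newcommand{\vv}{\mat{v}}
\newcommand{\z}{\mat{z}}
\newcommand{\g}{\mat{g}}
\newcommand{\A}{\mat{A}}
\newcommand{\B}{\mat{B}}
\newcommand{\thet}{\bm{\theta}}
\newcommand{\Ps}{\bm{\Psi}}
\newcommand{\Ph}{\bm{\Phi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}

\begin{document}

\title{High--Rate Cost of Recovering the Common Component in Universal Distributed Compressed Sensing of Bernoulli--Gaussian Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
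\maketitle

\begin{abstract}
We study separately encoded signals, each the sum of a common sparse component and an individual sparse innovation, when the receiver wants the common component. All components are independent and Bernoulli--Gaussian in one orthonormal basis, and any number of sensors may be used. For fixed--length encoders that act on one signal block and do not know the basis, we show that the least sum rate for mean squared error $D$, in the large system regime, is asymptotic to $\frac{p}{4\ln(1/p)}\ln^2(1/D)$ nats per signal sample as $D\to0$. Here $p$ is the sparsity rate of the innovations. The distortion therefore decays exponentially in the square root of the rate. The lower bound holds for arbitrary nonlinear encoders. It is attained by one Gaussian sensing matrix, dithered uniform scalar quantizers and joint reconstruction, with no constraint on decoding complexity. Encoders that know the basis need a sum rate of order $\ln(1/D)$ only, so the price of universality is an unbounded factor in rate.
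\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{S}{ensors} that watch the same phenomenon record signals with a shared part and a local part. Often the fusion center cares about the shared part, and the local parts are disturbances. The sensors cannot consult each other, so none of them knows which features of its own signal are local. We ask how many bits they must send in total before the fusion center can tell the two parts apart with a given accuracy.

Distributed compressed sensing (DCS) \cite{baron} describes such signals as a sparse common component plus sparse innovations. A main attraction of compressed sensing (CS) in this setting is \emph{universality}: only the receiver has to know the sparsity basis. Coluccia, Roumy and Magli \cite{crm} analyzed the rate--distortion (RD) performance of a DCS scheme \cite{cmrt} built from a shared Gaussian matrix, uniform scalar quantization, Slepian--Wolf coding and joint reconstruction. They treated two sources, and all their distortion formulas decay exponentially in the rate. Their bound for joint reconstruction is derived for an oracle receiver that is handed the common component \cite[Appendix~D]{crm}. The cost of learning that component is not addressed there. It is a problem about many sensors, because a coefficient on which every innovation is active cannot be resolved.

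Later work on quantized CS gave single--letter formulas for one source, both when the encoder first estimates the signal \cite{kreg} and when it applies a Gaussian or spherical codebook to the measurements \cite{kre,kr}. A high--rate lower bound for reconstructing two correlated sparse sources appears in \cite{shirazinia}. These works do not consider the separation of the components. Where a price of universality has been bounded in other quantization problems, it is an additive constant per sample \cite{ziv,hop}.

Estimating a shared source from many separately encoded observations is the CEO problem. As the sum rate $R$ grows, the distortion decays exponentially for discrete models \cite{bzv}, as $1/R$ for Gaussian and other regular models \cite{vb,oohama,sv}, and as $1/R^2$ for the non--regular models of \cite{vv}. Seo and Varshney \cite{sv} suggest classifying models by this decay. The continuous models in these papers have an observation density, whereas a sparse innovation leaves a coefficient untouched with positive probability. Their encoders also know the model completely. For the problem studied here, the only earlier lower bound we know is the RD function of the common component, which has order $\ln(1/D)$.

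In this paper we find the leading term of the optimal sum rate, for Bernoulli--Gaussian components and fixed--length codes on one long block. First, we prove an inequality for arbitrary partitions of Gaussian space, which limits the resolution of an encoder along a direction it does not know. Second, we deduce that universal codes need a sum rate of at least
\[
(1-o(1))\,\frac{p}{4\ln(1/p)}\,\ln^2\frac1D ,\qquad D\to0,
\]
however many sensors are used. Third, we attain this rate with a shared Gaussian matrix, dithered uniform scalar quantizers and subtraction of an estimated common component, at any overmeasuring rate above one. Thus, for this task, vector quantization, binning, lattice codes and nonlinear sensing cannot improve on the elementary ingredients of \cite{crm} at leading order. The allocation of rates does matter: equal rates cost at least twice as much. Finally, we show that encoders that know the basis need only order $\ln(1/D)$. The squared logarithm is therefore caused by universality.

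Section~\ref{sec:background} collects the tools. Section~\ref{sec:single} treats one encoder, Section~\ref{sec:dist} treats the distributed problem, and Section~\ref{sec:concl} concludes. Proofs that are sketched in the text are given in full in the appendices.

\section{Background}\label{sec:background}

\subsection{Notation and definitions}

Vectors and matrices are in boldface, $(\vv)_t$ is the $t$-th entry of $\vv$, and $\mat{e}_t$ is the $t$-th coordinate vector. We write $\|\cdot\|$ for the Euclidean norm and the operator norm. The standard Gaussian measure on $\R^n$ is $\G$, and $\varphi$ is the $\N(0,1)$ density. Rates are in nats, and all maps are Borel. The letters $C,c$ denote positive constants that may change from line to line. They depend only on the model parameters $p,q,\sigma^2,\mu$ defined below and on a slack parameter $\eta$. A constant $C_k$ depends only on $k$.

\subsection{Distances between distributions}

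For distributions $P,Q$ on a finite set, the squared Hellinger distance and the affinity are
\[
H^2(P,Q)=\frac12\sum_w\Big(\sqrt{P(w)}-\sqrt{Q(w)}\Big)^2,\qquad
\alpha(P,Q)=\sum_w\min\{P(w),Q(w)\}.
\]
The function $H^2$ is jointly convex. Over product distributions, $1-H^2$ is multiplicative and $\alpha$ is supermultiplicative. Le Cam's inequalities \cite[Section~2.4]{tsybakov} state that
\begin{equation}\label{eq:lecam}
\tfrac12(1-H^2)^2\le\alpha\le1-H^2 .
\end{equation}

\subsection{Transport and interpolation inequalities}

Let $A\subseteq\R^n$ have measure $\G(A)=e^{-na}>0$. Let $(X_0,X_1)$ be the coupling of $\G$ and $\G(\cdot\mid A)$ that minimizes $\E\|X_1-X_0\|^2$. Talagrand's inequality \cite{talagrand} gives
\begin{equation}\label{eq:talagrand}
\E\|X_1-X_0\|^2\le2na .
\end{equation}
By McCann's displacement convexity \cite{mccann} (see also \cite{loeper}), a common upper bound on the densities of $X_0$ and $X_1$ also bounds the density of $X_\lambda=(1-\lambda)X_0+\lambda X_1$. Hence
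\begin{equation}\label{eq:mccann}
X_\lambda\text{ has a density bounded by }(2\pi)^{-n/2}e^{na},\qquad 0\le\lambda\le1 .
\end{equation}

We also use the Gagliardo--Nirenberg inequality on $I=[0,2]$ \cite[Chapter~5]{adams}. For an integer $k\ge2$ and a function $f$ with $k$ integrable weak derivatives,
\begin{equation}\label{eq:gn}
\|f'\|_{L^1(I)}\le C_k\Big(\|f\|_{L^1(I)}+\|f\|_{L^1(I)}^{1-1/k}\,\|f^{(k)}\|_{L^1(I)}^{1/k}\Big).
\end{equation}

\section{Resolution of a Single Encoder}\label{sec:single}

\subsection{System Model}

We begin with an encoder whose input is noiseless along one unknown direction and has Gaussian noise in all the others.

\begin{definition}\label{def:slice}
\emph{(Slice distribution).}
Let $F:\R^n\to\{1,\dots,m\}$, let $\uu$ be a unit vector and let $b\in\R$. The \emph{slice distribution} $P_{\uu,b}$ is the law of $F(\g+b\uu)$, where $\g$ is a standard Gaussian vector in the hyperplane $\uu^\perp$.
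\end{definition}

\subsection{Distance between neighboring slices}

An encoder that knows $\uu$ can separate $b$ from $b+\eps$ with one bit, however small $\eps$ is: it sends the parity of $\lfloor b/\eps\rfloor$. The next result shows that about $\ln(1/\eps)$ nats \emph{per dimension} are needed when $\uu$ is known only to the receiver.

\begin{theorem}\label{th:slice}
\emph{(Resolution along a random direction).}
For each $\eta\in(0,1)$ there are $C$ and $n_0$, depending only on $\eta$, with the following property. Let $n\ge n_0$, $F:\R^n\to\{1,\dots,m\}$, $r=\frac1n\ln m$ and $0<\eps\le1$. If $\uu$ is uniform on the unit sphere, then
\begin{equation}\label{eq:slice}
\E_{\uu}\int_0^1H^2\big(P_{\uu,b},P_{\uu,b+\eps}\big)\,db\;\le\;C\,\eps\,r\,e^{(1+\eta)r}.
\end{equation}
\end{theorem}

\noindent\textbf{Sketch of proof.} Two random points of a cell of measure $e^{-nr}$ are rarely much closer than $e^{-r}\sqrt n$. This bounds the high derivatives of a random one--dimensional marginal of the cell. The marginal has total mass one, so \eqref{eq:gn} bounds its first derivative by $Ce^{(1+\eta)r}$ in $L^1$. For small $r$, the factor $r$ comes from \eqref{eq:talagrand}. Appendix~\ref{app:slice} has the full argument. \hfill$\square$

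Both features of \eqref{eq:slice} are needed later. The exponent determines the constant in the sum rate, and the factor $r$ allows us to sum over an unlimited number of sensors of very low rate. Random slices of small sets were studied by Klartag and Regev \cite{klartag}, who compare the measure of a slice with that of the whole set. Here the cells are exponentially small, and we compare two parallel slices with each other.

\section{Rate--Distortion Functions of the Common Component}\label{sec:dist}

\subsection{Distributed System Model}

We use the correlated sparse model of \cite{baron,crm}, with independent random supports and Gaussian amplitudes.

\begin{definition}\label{def:source}
\emph{(Correlated Bernoulli--Gaussian vectors).}
Fix $p,q\in(0,1)$ and $\sigma^2>0$. Given an $N\times N$ orthogonal matrix $\Ps$, sensor $j$ observes
\[
\x_j=\Ps\thet_j,\qquad \thet_j=\thet_\sC+\thet_{\sI,j}.
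\]
All entries of $\thet_\sC,\thet_{\sI,1},\thet_{\sI,2},\dots$ are independent. Those of $\thet_\sC$ have law $(1-q)\delta_0+q\,\N(0,\sigma^2)$, and those of $\thet_{\sI,j}$ have law $(1-p)\delta_0+p\,\N(0,1)$. The \emph{common component} is $\x_\sC=\Ps\thet_\sC$. Each $\x_j$ has sparsity rate $\gamma=1-(1-p)(1-q)$.
\end{definition}

The unit variance of the innovations only fixes the scale.

\begin{definition}\label{def:code}
\emph{(Universal and basis--aware codes).}
A \emph{universal code} of length $N$ has a number $J$ of sensors, a shared random variable $U$ independent of the signals, messages $W_j=f_j(\x_j,U)\in\{1,\dots,m_j\}$, and an estimate $\widehat\x_\sC$ computed from $(W_1,\dots,W_J,U,\Ps)$. Neither the encoders nor the law of $U$ depend on $\Ps$. In a \emph{basis--aware code}, each $f_j$ also takes $\Ps$ as an input. The rates are $R_j=\frac1N\ln m_j$, the sum rate is $R=\sum_jR_j$, and the distortion is
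\[
\sup_{\Ps}\ \frac1N\,\E\|\widehat\x_\sC-\x_\sC\|^2 .
\]
\end{definition}

\begin{definition}\label{def:rd}
\emph{(RD functions in the large system regime).}
$R^{\mathsf U}(D)$ is the infimum of the numbers $R$ such that, for all large $N$, some universal code has sum rate at most $R$ and distortion at most $D$. The number of sensors may depend on $D$ and $N$. The function $R^{\mathsf A}(D)$ is defined in the same way for basis--aware codes.
\end{definition}

The variable $U$ can hold sensing matrices, dithers, codebooks and bin assignments. Universal codes thus include DCS schemes with equal or different matrices and with Slepian--Wolf binning, even when the encoders know the matrices. From now on $L=\ln(1/D)$.

\subsection{Lower bound for universal codes}

\begin{theorem}\label{th:converse}
\emph{(Number of sensors above a given rate).}
Fix $\eta\in(0,1/4)$ and let $\beta=p(1-\eta)^2/(1+\eta)$. There are constants $C,c,N_0$ with the following property. Consider the sources of Definition~\ref{def:source} and a universal code of length $N\ge N_0$, sum rate $R$ and distortion at most $D$. Let $J(s)$ be the number of sensors with $R_j>\beta s$. Then, for every $s\ge1$,
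\begin{equation}\label{eq:profile}
J(s)\,\ln\frac1{p(1-e^{-s})}\;\ge\;L-2s-C-CR\big(e^{-\eta s}+e^{-cN}\big).
\end{equation}
\end{theorem}

\noindent\textbf{Sketch of proof.} Draw $\Ps$ uniformly, reveal all entries of $\thet_\sC$ but one, and shift that entry by $e^{-s}$. Each sensor has Gaussian noise in about $pN$ dimensions and does not know the direction of the shift. By Theorem~\ref{th:slice}, the sensors with $R_j\le\beta s$ barely notice it, even jointly. With probability $p^{J(s)}$, each of the others has an innovation on that entry, which hides the shift. The distortion is therefore at least about $e^{-2s}p^{J(s)}$. Appendix~\ref{app:converse} has the full argument. \hfill$\square$

The proof uses only the distortion averaged over a uniformly random basis, so the bound does not come from a few exceptional bases.

\subsection{Performance of scalar--quantized measurements}

\begin{theorem}\label{th:achieve}
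\emph{(DCS with graded step sizes).}
Consider the sources of Definition~\ref{def:source}, an overmeasuring rate $\mu>1$, and $0<\eta\le(\mu-1)\gamma/4$. For all small $D$, and all $N$ large enough given $D$, there is a universal code with distortion at most $D$ and sum rate
\begin{equation}\label{eq:achieve}
R\le\frac{p+3\eta}{4\ln(1/p)}\,L^2+CL\ln L .
\end{equation}
It uses one i.i.d.\ Gaussian matrix $\Ph$ with at most $\mu\gamma N$ rows. Sensor $j$ applies a dithered uniform scalar quantizer to a fixed subset of the entries of $\Ph\x_j$ and sends the result without binning.
\end{theorem}

\noindent\textbf{Sketch of proof.} A bounded number of pilot sensors determine most entries of $\thet_\sC$. Once this estimate is subtracted, each further signal can be recovered from slightly more than $pN$ measurements. The $j$-th further sensor is consulted only on entries where almost all its predecessors have an innovation. These form a fraction of about $p^j$, so a step of about $\sqrt{D/p^j}$ suffices. Summing the rates gives \eqref{eq:achieve}. Appendix~\ref{app:achieve} has the full argument. \hfill$\square$

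The two bounds meet.

\begin{theorem}\label{th:main}
\emph{(Universal RD function at high rate).}
For the sources of Definition~\ref{def:source},
\begin{equation}\label{eq:main}
\lim_{D\to0}\frac{R^{\mathsf U}(D)}{\ln^2(1/D)}=\frac{p}{4\ln(1/p)} .
\end{equation}
If all sensors must use the same rate, the corresponding lower limit is at least twice this value.
\end{theorem}

\noindent\textbf{Proof.} The upper bound follows from Theorem~\ref{th:achieve} as $\eta\to0$. For the lower bound we may assume $R\le L^3$. Let $D$ be small and then $N$ large. For $s\in[\eta L,L/2]$, the last term of \eqref{eq:profile} is bounded, so
\[
J(s)\ge\frac{L-2s-C}{\ln(1/p)+o(1)},
\]
where $o(1)$ refers to $D\to0$ and does not depend on $s$. Hence
\[
R=\beta\int_0^\infty J(s)\,ds\;\ge\;\beta\,\frac{(1-2\eta)^2L^2/4-CL}{\ln(1/p)+o(1)} .
\]
Letting $D\to0$ and then $\eta\to0$ proves \eqref{eq:main}.

Now suppose that the rates are equal. The choice $s=\eta L$ gives $J\ge(1-2\eta-o(1))L/\ln(1/p)$. The choice $s=(\frac12-\eta)L$ gives $J(s)>0$, so the common rate exceeds $\beta(\frac12-\eta)L$. Multiplying these bounds proves the last claim. \hfill$\square$

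Equivalently, the best distortion at sum rate $R$ is
\[
\exp\Big(-(2+o(1))\sqrt{R\ln(1/p)/p}\,\Big),\qquad R\to\infty .
\]
The leading term depends on neither the sparsity rate nor the variance of the common component. Almost all the rate is spent describing innovations that the receiver then discards. As an example, $p=1/64$ matches one of the parameter sets in \cite{crm}. Consecutive sensors in Theorem~\ref{th:achieve} then use steps that differ by a factor $8$, that is, by three bits per measurement.

\subsection{Encoders that know the basis}

\begin{theorem}\label{th:aware}
\emph{(Basis--aware RD function).}
For the sources of Definition~\ref{def:source} and all small $D$,
\[
\frac q2\ln\frac{q\sigma^2}{D}\;\le\;R^{\mathsf A}(D)\;\le\;C\ln\frac1D .
\]
Consequently $R^{\mathsf U}(D)/R^{\mathsf A}(D)$ has order $\ln(1/D)$ as $D\to0$.
\end{theorem}

\noindent\textbf{Sketch of proof.} Each sensor quantizes every coefficient finely and sends a one--bit random hash of it. An innovation then spoils one bit only, and $CL$ sensors identify each coefficient by a vote. Appendix~\ref{app:aware} has the full argument. \hfill$\square$

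\section{Conclusions}\label{sec:concl}

We have determined the leading term of the sum rate needed to learn the common component of correlated Bernoulli--Gaussian vectors with universal fixed--length encoders. It grows as the square of $\ln(1/D)$, and scalar quantization of Gaussian measurements with graded steps attains it. Knowledge of the basis at the sensors reduces the rate by an unbounded factor.

The results are asymptotic, and the decoder of Theorem~\ref{th:achieve} searches over all supports. The lower bound concerns one block per basis, since a sensor that sees many blocks in the same basis could try to learn it. We have not determined the second--order term of $R^{\mathsf U}$ or the leading constant of $R^{\mathsf A}$.

\appendices

\section{Proof of Theorem~\ref{th:slice}}\label{app:slice}

Fix a set $A$ with $\G(A)=e^{-na}>0$, and let $X_\lambda$ be as in Section~\ref{sec:background}. With $\g$ as in Definition~\ref{def:slice}, the density of $\langle X_1,\uu\rangle$ is
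\[
\rho_{\uu}(b)=\varphi(b)\,\Pr[\g+b\uu\in A]\,/\,\G(A).
\]
The following lemma combines two known ideas. One is to control Sobolev norms of projections by energy integrals \cite{peres}. The other is Loeper's bound on such an energy along an optimal transport path \cite{loeper}.

\begin{lemma}\label{lem:sobolev}
For each integer $k\ge0$ and $n\ge4k+6$, the weak derivatives of $\rho_{\uu}$ satisfy
\[
\E_{\uu}\big\|(\rho_{\uu}-\varphi)^{(k)}\big\|_{L^2(\R)}^2\le C_k\,a\,e^{(2k+3)a}.
\]
\end{lemma}

\begin{proof}
Let $\psi(\z)=\E e^{i\langle\z,X_1\rangle}-\E e^{i\langle\z,X_0\rangle}$. By Plancherel's theorem it suffices to bound
\[
S=\E_{\uu}\int_\R\xi^{2k}|\psi(\xi\uu)|^2d\xi .
\]
Let $Z\sim\N(\mat0,\mat I/n)$, whose direction is uniform and independent of its norm. A change of variable gives
\[
\E_Z\int_\R\xi^{2k}|\psi(\xi Z)|^2d\xi=S\cdot\E\|Z\|^{-2k-1}\ge S ,
\]
where we used Jensen's inequality and $\E\|Z\|^2=1$.

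Put $G_\xi(\z)=\exp(-\xi^2\|\z\|^2/2n)$ and $V=X_1-X_0$, and let primes denote an independent copy of the coupling. Then
\begin{align*}
\E_Z|\psi(\xi Z)|^2
&=\E\big[G_\xi(X_1-X_1')-G_\xi(X_1-X_0')-G_\xi(X_0-X_1')+G_\xi(X_0-X_0')\big]\\
&=-\int_0^1\!\!\int_0^1\E\big[V^{\mathsf T}\,\nabla^2G_\xi(X_\lambda-X'_{\lambda'})\,V'\big]\,d\lambda\,d\lambda' .
\end{align*}
With $w=\xi^2\|\z\|^2/n$, the eigenvalues of $\nabla^2G_\xi(\z)$ are $\frac{\xi^2}n(w-1)e^{-w/2}$ and $-\frac{\xi^2}ne^{-w/2}$. Its norm is thus at most $\frac{2\xi^2}ne^{-w/4}$, and
\[
\int_\R\xi^{2k}\|\nabla^2G_\xi(\z)\|\,d\xi\le\frac{C_k}n\Big(\frac{\sqrt n}{\|\z\|}\Big)^{2k+3}.
\]
Use $2\|V\|\|V'\|\le\|V\|^2+\|V'\|^2$, and in each of the two terms integrate first over the other copy. This yields
\begin{equation}\label{eq:energy}
S\le\frac{C_k}n\,\E\|V\|^2\;\sup_{\lambda,\z}\,\E\Big(\frac{\sqrt n}{\|X_\lambda-\z\|}\Big)^{2k+3}.
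\end{equation}
A ball of radius $\sqrt n/y$ has volume at most $(2\pi e)^{n/2}y^{-n}$. By \eqref{eq:mccann},
\[
\Pr\big[\sqrt n/\|X_\lambda-\z\|\ge y\big]\le\big(e^{a+1/2}/y\big)^n .
\]
As $n\ge2(2k+3)$, the supremum in \eqref{eq:energy} is at most $2e^{(2k+3)(a+1/2)}$. Now apply \eqref{eq:talagrand}.
\end{proof}

\emph{Bound for one cell.} Let $k=\lceil2/\eta\rceil$ and $n_0=4k+6$. Put $\ell=\rho_{\uu}/\varphi$ and
\[
T(A)=\E_{\uu}\int_0^1\Big(\sqrt{\ell(b+\eps)}-\sqrt{\ell(b)}\Big)^2db .
\]
We claim that
\begin{equation}\label{eq:cell}
T(A)\le C\eps\,a\,e^{(1+\eta)a}.
\end{equation}
By Lemma~\ref{lem:sobolev}, for almost every $\uu$ the function $\ell$ has a square integrable weak derivative on $I=[0,2]$. In both $L^1$ and $L^2$, the norm of $\ell(\cdot+\eps)-\ell$ on $[0,1]$ is then at most $\eps$ times the norm of $\ell'$ on $I$. Note also that $1/\varphi$ and its derivative are bounded on $I$.

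Suppose first that $a\le1$. For $x,y\ge0$,
\[
(\sqrt x-\sqrt y)^2\le2(x-y)^2+2|x-y|\,|x-1| ,
\]
where the first term suffices if $x\ge1/2$ and the second if $x<1/2$. Take $x=\ell(b)$ and $y=\ell(b+\eps)$, and use $\ell-1=(\rho_{\uu}-\varphi)/\varphi$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:sobolev} with orders $0$ and $1$ give
\[
T(A)\le C\eps\,\E_{\uu}\Big[\|\ell'\|^2_{L^2(I)}+\|\ell-1\|^2_{L^2(I)}\Big]\le C\eps a .
\]

Suppose next that $a>1$. We use $(\sqrt x-\sqrt y)^2\le|x-y|$, then \eqref{eq:gn} with $\|\rho_{\uu}\|_{L^1(I)}\le1$, and then Jensen's inequality:
\[
T(A)\le C\eps\Big(1+\E_{\uu}\|\rho_{\uu}'\|_{L^1(I)}\Big)
\le C\eps\Big(1+\big(\E_{\uu}\|\rho_{\uu}^{(k)}\|_{L^2(I)}^2\big)^{1/2k}\Big)
\le C\eps\,e^{(1+2/k)a}.
\]
The last step uses Lemma~\ref{lem:sobolev} and $a\le e^a$. This proves \eqref{eq:cell}.

\emph{Sum over the cells.} Let $A_w=F^{-1}(w)$. A cell of measure zero has $P_{\uu,b}(w)=0$ for almost every $b$ and can be ignored. For the other cells write $\G(A_w)=e^{-na_w}$. Since $P_{\uu,b}(w)$ is $\G(A_w)$ times the function $\ell$ of that cell, the left side of \eqref{eq:slice} equals $\frac12\sum_w\G(A_w)T(A_w)$.

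Draw $w$ with probability $\G(A_w)$ and put $Y=\max\{na_w-\ln m,0\}$. There are at most $m$ cells, so $\Pr[Y>y]\le e^{-y}$. Also $a_w\le r+Y/n$ and $(1+\eta)/n\le1/2$. Therefore
\[
\sum_w\G(A_w)\,a_we^{(1+\eta)a_w}\le e^{(1+\eta)r}\,\E\big[(r+Y/n)e^{Y/2}\big]\le e^{(1+\eta)r}(2r+4/n).
\]
If $m\ge2$, then $1/n\le r/\ln2$, and \eqref{eq:slice} follows from \eqref{eq:cell}. If $m=1$, both sides vanish. \hfill$\square$

\section{Proof of Theorem~\ref{th:converse}}\label{app:converse}

Let $\eps=e^{-s}<1/2$. Draw $\Ps$ from the Haar measure on the orthogonal group and $t$ uniformly from $\{1,\dots,N\}$, independently of each other, of $U$ and of the coefficients. Let $\mat c$ be $\thet_\sC$ with its $t$-th entry set to zero, and let $\Xi=(t,U,\Ps,\mat c)$. The entry $(\thet_\sC)_t$ is independent of $\Xi$. Its law dominates $\kappa$ times Lebesgue measure on $[0,2]$, for some $\kappa=\kappa(q,\sigma^2)>0$.

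Given $\Xi$ and $(\thet_\sC)_t=b$, the messages are independent. Let $P_{j,b}$ be the conditional law of
\[
W_j=f_j\big(\Ps(\mat c+b\mat e_t+\thet_{\sI,j}),U\big),
\]
and put $h_j=H^2(P_{j,b},P_{j,b+\eps})$. We write $\overline\E$ for the average over $\Xi$ and over $b$ uniform on $[0,1]$.

\emph{Step 1: sensors of low rate.} We show that
\begin{equation}\label{eq:weak}
R_j\le\beta s\quad\Longrightarrow\quad\overline\E\,h_j\le CR_j\big(e^{-\eta s}+e^{-cN}\big).
\end{equation}
This is trivial for $m_j=1$, so assume $R_j\ge(\ln2)/N$. Let $\Omega$ be the support of $\thet_{\sI,j}$. By convexity, $h_j$ is at most the average of the squared Hellinger distances obtained after conditioning on any function of $\thet_{\sI,j}$. We condition on $\Omega$ and split the average into three cases.

\emph{Case (i): $t\notin\Omega$ and $|\Omega|<(1-\eta)pN$.} For large $N$ this has probability at most $e^{-2cN}$, with a suitable $c$. Since $H^2\le1$ and $R_j\ge(\ln 2)/N$, the contribution is at most $CR_je^{-cN}$.

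\emph{Case (ii): $t\notin\Omega$ and $n=|\Omega|\ge(1-\eta)pN$.} Among the vectors supported on $\Omega$, choose a subspace $E_0$ of dimension $n-1$ orthogonal to $\mat c$, as a function of $(\Omega,\mat c)$. Write $\thet_{\sI,j}=\g+\bm\zeta$, where $\g$ is the projection onto $E_0$. Then $\g$ is standard Gaussian in $E_0$ and independent of $\bm\zeta$. We condition on $\bm\zeta$ as well.

The space $E=E_0\oplus\R\mat e_t$ has dimension $n$ and is orthogonal to $\mat c+\bm\zeta$. Let $\mat O$ be an independent Haar orthogonal map of $E$, extended by the identity on $E^\perp$. Given $(t,U,\mat c,\Omega,\bm\zeta)$, the matrix $\Ps\mat O$ has the same law as $\Ps$, so we may substitute it for $\Ps$ in the average. The message becomes
\[
F(\mat O\g+b\,\mat O\mat e_t),\qquad\text{where } F(\z)=f_j\big(\Ps(\mat c+\bm\zeta+\z),U\big),\quad\z\in E .
\]
The map $F$ does not depend on $\mat O$. The vector $\uu=\mat O\mat e_t$ is uniform on the unit sphere of $E$, and, given $\mat O$, the vector $\mat O\g$ is standard Gaussian in $E\cap\uu^\perp$. The conditional law of the message is thus the slice distribution $P_{\uu,b}$ of $F$. Theorem~\ref{th:slice} applies with
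\[
r=\frac{NR_j}{n}\le\frac{R_j}{(1-\eta)p},\qquad (1+\eta)r\le(1-\eta)s .
\]
The contribution is at most $C\eps R_je^{(1-\eta)s}=CR_je^{-\eta s}$.

\emph{Case (iii): $t\in\Omega$.} We use a Fisher information bound of the type in \cite{bho}. Given $(U,\Ps,\thet_\sC,\Omega)$, the message is a function of the vector $\thet_{\sI,j}$, which is standard Gaussian on $\Omega$. For $i\in\Omega$, differentiating the Gaussian density shows that the Fisher information of $W_j$ about $(\thet_\sC)_i$ is
\[
\mathcal I_i(\thet_\sC)=\sum_w\Pr[W_j=w]\,\big(\E[(\thet_{\sI,j})_i\mid W_j=w]\big)^2 ,
\]
all under this conditioning. By \eqref{eq:talagrand} and Jensen's inequality, $\|\E[\thet_{\sI,j}\mid W_j=w]\|^2\le-2\ln\Pr[W_j=w]$. Hence $\sum_{i\in\Omega}\mathcal I_i(\thet_\sC)\le2\ln m_j=2NR_j$.

Apply the Cauchy--Schwarz inequality to the derivatives of the square roots of the message probabilities. It bounds the squared Hellinger distance between the values $b$ and $b+\eps$ by $\frac\eps8\int_b^{b+\eps}\mathcal I_t(\mat c+y\mat e_t)\,dy$. The contribution is therefore at most
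\[
\frac{\eps^2}8\,\E\Big[\one_{t\in\Omega}\int_0^2\mathcal I_t(\mat c+y\mat e_t)\,dy\Big]
\le\frac{\eps^2}{8\kappa}\,\E\big[\one_{t\in\Omega}\,\mathcal I_t(\thet_\sC)\big]
\le\frac{\eps^2R_j}{4\kappa}.
\]
The three cases together give \eqref{eq:weak}.

\emph{Step 2: the affinity of all messages.} With probability $p$, the entry $(\thet_{\sI,j})_t$ is $\N(0,1)$. The total variation distance between $\N(b,1)$ and $\N(b+\eps,1)$ is at most $\eps$. By data processing, every sensor satisfies
\begin{equation}\label{eq:hide}
\alpha(P_{j,b},P_{j,b+\eps})\ge p(1-\eps).
\end{equation}
By \eqref{eq:lecam} it follows that $1-h_j\ge p/2$, and so $-\ln(1-h_j)\le h_j/(1-h_j)\le2h_j/p$.

Let $P_b=\bigotimes_jP_{j,b}$. We use supermultiplicativity, with \eqref{eq:hide} for each of the $J(s)$ sensors of high rate and \eqref{eq:lecam} for the product of all the others:
\begin{equation}\label{eq:affinity}
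\alpha(P_b,P_{b+\eps})\ge\frac12\big(p(1-\eps)\big)^{J(s)}\exp\Big(-\frac4p\sum_{j:\,R_j\le\beta s}h_j\Big).
\end{equation}

\emph{Step 3: the distortion.} Given $\Xi$, let $z(w)$ be the value of $(\Ps^{\mathsf T}\widehat\x_\sC)_t$ when the message tuple is $w$. Since $(z-b)^2+(z-b-\eps)^2\ge\eps^2/2$ for all $z$,
\begin{align*}
D&\ge\kappa\,\E\int_0^2\sum_wP_b(w)\,(z(w)-b)^2\,db\\
&\ge\frac\kappa2\,\overline\E\sum_w\Big[P_b(w)(z(w)-b)^2+P_{b+\eps}(w)(z(w)-b-\eps)^2\Big]
\ge\frac{\kappa\eps^2}4\,\overline\E\,\alpha(P_b,P_{b+\eps}).
\end{align*}
Insert \eqref{eq:affinity}, move $\overline\E$ into the exponent by Jensen's inequality, and sum \eqref{eq:weak} over $j$. We obtain
\[
D\ge\frac\kappa8\,e^{-2s}\big(p(1-e^{-s})\big)^{J(s)}\exp\big(-CR(e^{-\eta s}+e^{-cN})\big).
\]
Taking logarithms gives \eqref{eq:profile}. \hfill$\square$

\section{Proof of Theorem~\ref{th:achieve}}\label{app:achieve}

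In this appendix, ``with high probability'' and $o(1)$ refer to $N\to\infty$ with $D$ fixed. Stable recovery at any measurement rate above the sparsity rate is known \cite{wv}. We prove the version we need, in which the noise may depend on the matrix.

\begin{lemma}\label{lem:stable}
Fix $\delta,\eta>0$. Let $\A$ have $M=\lceil(\delta+\eta)N\rceil$ rows, $N$ columns and i.i.d.\ $\N(0,1/N)$ entries. Let $\Sigma$ be the set of vectors with at most $\delta N$ nonzero entries. Let $\vv$ be independent of $\A$ and lie in $\Sigma$ with high probability. There is $\tau=\tau(\delta,\eta)>0$ such that, with high probability, for every $\mat w$, every minimizer $\widehat\vv\in\Sigma$ of $\|\A\vv+\mat w-\A\widehat\vv\|$ satisfies $\|\widehat\vv-\vv\|\le2\|\mat w\|/\tau$.
\end{lemma}

\begin{proof}
Condition on $\vv\in\Sigma$. With high probability $\|\A\|\le C_0$ for a constant $C_0$ \cite{vershynin}. The set $\R\vv+\Sigma$ is a union of at most $2^N$ subspaces of dimension at most $\delta N+1$. The unit sphere of each has a $\tau$-net with at most $(3/\tau)^{\delta N+1}$ points. For a fixed unit vector $\z$ we have $\Pr[\|\A\z\|\le(C_0+1)\tau]\le(C\tau)^M$. The union bound over all net points is at most $C^N\tau^{\eta N-1}$, which vanishes if $\tau$ is a small enough constant. So with high probability $\|\A\z\|\ge\tau\|\z\|$ on $\R\vv+\Sigma$. Finally, minimality gives $\|\A(\widehat\vv-\vv)\|\le2\|\mat w\|$.
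\end{proof}

\emph{Encoders.} Let $\Lambda=L+6\ln L$ and $J_1=\lfloor\Lambda/\ln(1/p)\rfloor$. For $0\le j\le J_1$ put
\[
\eps_j=e^{-\Lambda/2}p^{-j/2}\le1,\qquad\Delta_j=\eps_j/\Lambda .
\]
An innovation entry is positive with probability $p/2<1/2$, and negative with the same probability. We can thus fix an odd $J_0=J_0(p,\eta)$ such that the median of $J_0$ independent entries is nonzero with probability at most $\eta/2$. We use $J_0$ pilot sensors and $J_1$ further sensors, the latter indexed by $j=1,\dots,J_1$.

Let $\Ph$ have i.i.d.\ $\N(0,1/N)$ entries and $\lceil(\gamma+2\eta)N\rceil+M'$ rows, where $M'=\lceil\eta N\rceil$. For large $N$ this is at most $\mu\gamma N$. The matrix $\Ph\Ps$ has the same law as $\Ph$, so the analysis does not depend on $\Ps$. Let $\B$ consist of the last $M'$ rows of $\Ph\Ps$, let $\A_0$ consist of the other rows, and let $\A_1$ consist of the first $\lceil(p+2\eta)N\rceil$ rows of $\A_0$. Each pilot quantizes its measurements through $\A_0$ with step $\Delta_0$. Sensor $j$ quantizes $\A_1\thet_j$ and $\B\thet_j$ with step $\Delta_j$. All quantizers use independent subtractive dithers. The errors are then independent, uniform over one centered step, and independent of the signals and the matrix \cite{gray}.

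With high probability $\|\Ph\|\le C$ and all signals have norm at most $C\sqrt N$. A sensor that quantizes $M\ge\eta N$ measurements with step $\Delta\le1$ then obtains an integer vector of norm at most $C\sqrt M/\Delta$. By a volume bound there are at most $(C/\Delta)^M$ such vectors, and the sensor sends an index into this set. We analyze the decoder as if it received the integer vectors in all cases, and count overflow as a failure at the end. Since $\ln(1/\Delta_j)=\ln\Lambda+\frac12(\Lambda-j\ln(1/p))$, the sum rate is at most
\[
J_0(\gamma+2\eta)\ln\frac C{\Delta_0}+(p+3\eta)\sum_{j=1}^{J_1}\ln\frac C{\Delta_j}+o(1)
\le\frac{(p+3\eta)\Lambda^2}{4\ln(1/p)}+C\Lambda\ln\Lambda .
\]
This gives \eqref{eq:achieve}. It remains to describe the decoder and bound its distortion.

\emph{Step 1: pilots.} By Lemma~\ref{lem:stable} with $\delta=\gamma+\eta$, the receiver finds the coefficient vector of each pilot within distance $C\Delta_0\sqrt N$, with high probability. Let $\thet^*$ be the entrywise median of the true coefficient vectors of the pilots, and let $\widehat\thet^*$ be the median of their estimates. A median moves by no more than the largest change in its arguments, so $\|\widehat\thet^*-\thet^*\|\le C\Delta_0\sqrt N$.

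\emph{Step 2: joint reconstruction.} As in \cite{cmrt,crm}, the receiver subtracts the measurements of the estimated common component. The vector $\vv_j=\thet_j-\thet^*$ is independent of $\Ph$. Its entries are i.i.d.\ and nonzero with probability at most $p+\eta/2$. Subtracting $\A_1\widehat\thet^*$ from the quantized version of $\A_1\thet_j$ leaves $\A_1\vv_j+\mat w$, where $\|\mat w\|\le C\Delta_j\sqrt N$ with high probability. Lemma~\ref{lem:stable} with $\delta=p+\eta$ gives an estimate $\widehat\vv_j$. With high probability, $\widehat\thet_j=\widehat\thet^*+\widehat\vv_j$ satisfies
\begin{equation}\label{eq:l2}
\|\widehat\thet_j-\thet_j\|\le C\Delta_j\sqrt N,\qquad1\le j\le J_1 .
\end{equation}

\emph{Step 3: entrywise accuracy.} We apply a debiasing step (cf.\ \cite{jm}) with the unused rows. Let $\B\thet_j+\mat w'$ be the quantized version of $\B\thet_j$, and set
\[
\widetilde\thet_j=\widehat\thet_j+\frac N{M'}\,\B^{\mathsf T}\big(\B\thet_j+\mat w'-\B\widehat\thet_j\big).
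\]
The vector $\mat d=\thet_j-\widehat\thet_j$ is independent of $(\B,\mat w')$, and
\[
(\widetilde\thet_j-\thet_j)_t=\frac1{M'}\sum_{i=1}^{M'}\Big[N(\B)_{i,t}\,(\B\mat d+\mat w')_i-(\mat d)_t\Big].
\]
Condition on a value of $\mat d$ that satisfies \eqref{eq:l2}. The summands are i.i.d.\ and centered. Each is the centered product of a standard Gaussian variable and a variable of subgaussian norm at most $C\Delta_j\sqrt N$, so its subexponential norm is at most $K=C\Delta_j\sqrt N$. By Bernstein's inequality \cite[Section~2.8]{vershynin}, the average exceeds $y$ in modulus with probability at most $2\exp(-cM'\min\{y^2/K^2,y/K\})$. For $y=\eps_j=\Lambda\Delta_j$ and $N\ge\Lambda^2$, this is at most $2e^{-c\Lambda^2}$.

Fix $t$, and write $\vartheta=(\thet_\sC)_t$, $\nu_j=(\thet_{\sI,j})_t$ and $z_j=(\widetilde\thet_j)_t$. Let $\mathcal E$ be the event that no sensor overflows and that $|z_j-\vartheta-\nu_j|\le\eps_j$ for all $1\le j\le J_1$. We have shown that, uniformly in $t$,
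\begin{equation}\label{eq:fail}
\Pr[\mathcal E^c]\le2J_1e^{-c\Lambda^2}+o(1).
\end{equation}

\emph{Step 4: three agreeing sensors.} The receiver finds the least $j$ for which there are $i<i'<j$ with $|z_i-z_j|\le2\eps_j$ and $|z_{i'}-z_j|\le2\eps_j$. It sets $z=z_j$, or $z=0$ if there is no such $j$. Its estimate of $\vartheta$ is $z$ clipped to $[-\Lambda,\Lambda]$. Applying $\Ps$ to the vector of these estimates gives $\widehat\x_\sC$.

Let $\mathcal F_j$ be the event that at most two of $\nu_1,\dots,\nu_{j-1}$ vanish, so that $\Pr[\mathcal F_j]\le Cj^2p^j$. The $\eps_j$ increase with $j$. On $\mathcal E$, the search therefore ends no later than the third index whose innovation vanishes. Thus stopping at $j$ implies $\mathcal F_j$, and not stopping implies $\mathcal F_{J_1+1}$.

Suppose that $\mathcal E$ holds and the search stops at $j$ with witnesses $i,i'$. Then $|z-\vartheta|\le|\nu_j|+\eps_j$, and both $\nu_i$ and $\nu_{i'}$ lie within $4\eps_j$ of $\nu_j$. If one of them vanishes, then $|z-\vartheta|\le5\eps_j$. Let $\mathcal K_{i,i',j}$ be the event that both are nonzero and lie within $4\eps_j$ of $\nu_j$. On $\mathcal E$ we obtain
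\[
(z-\vartheta)^2\le\vartheta^2\one_{\mathcal F_{J_1+1}}+\sum_{j=1}^{J_1}\one_{\mathcal F_j}\Big(25\eps_j^2+\sum_{i<i'<j}(|\nu_j|+1)^2\,\one_{\mathcal K_{i,i',j}}\Big).
\]
The right side depends only on the sources. Given $\nu_j$, the event $\mathcal K_{i,i',j}$ has probability at most $C\eps_j^2$, because the Gaussian density is bounded. The event $\mathcal F_j$ implies that at most two of the other $j-3$ earlier innovations vanish. This last event is independent of $(\nu_i,\nu_{i'},\nu_j)$ and has probability at most $Cj^2p^j$. Since $p^j\eps_j^2=e^{-\Lambda}$ and $p^{J_1+1}\le e^{-\Lambda}$,
\[
\E\big[(z-\vartheta)^2\one_{\mathcal E}\big]\le C\Lambda^2e^{-\Lambda}+C\sum_{j=1}^{J_1}j^4p^j\eps_j^2\le C\Lambda^5e^{-\Lambda}.
\]

Clipping increases the absolute error by at most $\max\{|\vartheta|-\Lambda,0\}$, whose second moment is at most $Ce^{-c\Lambda^2}$. On $\mathcal E^c$ the error is at most $\Lambda+|\vartheta|$, which contributes at most $C\Lambda^2\Pr[\mathcal E^c]^{1/2}$ by the Cauchy--Schwarz inequality. With \eqref{eq:fail}, the distortion is at most
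\[
C\Lambda^5e^{-\Lambda}+o(1)\le CD/L+o(1).
\]
This is below $D$ for small $D$ and large $N$. \hfill$\square$

\section{Proof of Theorem~\ref{th:aware}}\label{app:aware}

For the lower bound, fix $\Ps$ and give the receiver the support $\Omega_\sC$ of $\thet_\sC$. Let $D_t$ be the mean squared error on coefficient $t$. Given $t\in\Omega_\sC$, that error is at most $D_t/q$. Independence of the entries, the Gaussian RD function and Jensen's inequality give
\[
NR\ge I(\thet_\sC;\widehat\x_\sC\mid\Omega_\sC,U)\ge\sum_{t=1}^N\frac q2\ln\frac{q\sigma^2}{D_t}\ge\frac{Nq}2\ln\frac{q\sigma^2}D .
\]

For the upper bound we use one--bit quantizers with disconnected cells, in the spirit of \cite{boufounos}. Let $\Lambda=2L$, $\Delta=e^{-\Lambda/2}$ and $J=\lceil48\Lambda/(1-p)^2\rceil$. Let $U$ consist of independent fair bits $\chi_j(k)$, for $1\le j\le J$ and $k\in\mathbb Z$. Sensor $j$ computes $\thet_j=\Ps^{\mathsf T}\x_j$. For each $t$ it sends $\chi_j(k_j)$, where $k_j=\lfloor(\thet_j)_t/\Delta\rfloor$. The sum rate is $J\ln2\le CL$. Among the integers $k$ with $|k|\le\Lambda/\Delta+1$, the receiver picks one for which $\chi_j(k)=\chi_j(k_j)$ holds most often, and estimates the coefficient by $k\Delta$.

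Condition on $\vartheta=(\thet_\sC)_t$ with $|\vartheta|\le\Lambda$, and let $k^*=\lfloor\vartheta/\Delta\rfloor$. For $k\ne k^*$, the variables
\[
\one_{\chi_j(k^*)=\chi_j(k_j)}-\one_{\chi_j(k)=\chi_j(k_j)},\qquad1\le j\le J,
\]
are i.i.d.\ and lie in $[-1,1]$. For small $D$ their mean is
\[
\tfrac12\big(\Pr[k_j=k^*]-\Pr[k_j=k]\big)\ge\tfrac12(1-p-\Delta)\ge\tfrac14(1-p).
\]
By Hoeffding's inequality, $k$ scores at least as well as $k^*$ with probability at most $e^{-J(1-p)^2/32}\le e^{-3\Lambda/2}$. There are at most $3\Lambda e^{\Lambda/2}$ candidates, so the receiver misses $k^*$ with probability at most $3\Lambda e^{-\Lambda}$. The squared error is at most $C\Lambda^2$ in that case and at most $\Delta^2$ otherwise. The event $|\vartheta|>\Lambda$ contributes at most $Ce^{-c\Lambda^2}$. The distortion is thus at most $C\Lambda^3e^{-\Lambda}$, which is below $D$ for small $D$. The claim about the ratio follows from Theorem~\ref{th:main}. \hfill$\square$

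\end{document}
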